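\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Learn}{\mathrm{Learn}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\fpr}{fpr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

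\title{Minimax Sample Sizes for Timely Classification with\\ Time-Specific Models: Values versus Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A timely classifier watches a patient's measurements accumulate and decides when to stop and what to predict. The optimal classifier changes from visit to visit, so a model for it may have as many unrelated parts as there are visits. We determine how many complete training trajectories are then needed. Suppose that at each of $T$ visits one of $2^d$ given candidates is correct and that the total cost is at most one. Let $\Lambda\ge1$ bound the sum, over visits, of the largest conditional expected cost of the visit. One can take $\Lambda=1$ for every deterministic cost schedule, whatever $T$. If the candidates describe the risk and the continuation value, the minimax regret from $n\ge d\Lambda$ trajectories is $(d\Lambda/n)^{1/2}$, up to logarithms of $n$. If they describe only the optimal action, it is of exact order $\min\{(dT/n)^{1/2},(d\Lambda/n)^{1/3}\}$. On long sequences, modeling values therefore lowers the sample size for regret $\varepsilon$ from order $\varepsilon^{-3}$ to nearly $\varepsilon^{-2}$. No Markov, margin, density or Bellman-completeness condition is used. The faster rate is attained by a forward bisection estimator, which tolerates uniform approximation error and evaluates $n^{O(d)}$ candidates. Given accurate value models on a grid of Lagrange weights, it also yields randomized rules that meet all sensitivity and cost targets with high probability and have nearly optimal specificity.

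\medskip
\noindent\textit{Keywords:} Minimax regret; Neyman--Pearson classifier; optimal stopping; Pareto front; sequential decision-making.
\end{abstract}

\section{Introduction}\label{sec:intro}

In glucose monitoring, cancer surveillance and staged diagnostic testing, each new measurement can sharpen a prediction but also delays action and adds expense. \citet{qiu26} describe the best possible balance among sensitivity, specificity and monitoring cost. Their optimal rule compares the benefit of classifying now with a continuation value, and they estimate the risk and the continuation value by recurrent networks shared across time. The optimality theory concerns the population. It leaves open the question that arises first when a study is planned: how many patients are needed to learn such a rule?

The answer depends on two modeling choices. The first is whether parameters are shared across time. Risks and continuation values change as evidence accumulates and the deadline approaches, so it is safer to give each visit its own model, but this multiplies the number of parameters by the number of visits. The second is whether to model values at all. In the literature on treatment regimes, indirect methods fit conditional means and derive a rule from them \citep{qian11}, while direct methods search a class of rules \citep{zhao12}. For one classification and $2^d$ candidates, a correct model of either kind gives worst-case regret of order $(d/n)^{1/2}$ \citep[see][Chapters 8 and 14]{devroye96}.

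Work on early classification of time series offers many procedures \citep{renault25}, including fitted backward induction \citep{ebihara25} and calibrated control of the accuracy lost by stopping \citep{ringel24}. The error bounds closest to our question come from optimal stopping. For backward regression \citep{longstaff01,tsitsiklis01}, the bounds accumulate over stages \citep{egloff05,yu26}. Policy search is controlled by the complexity of the class of entire rules \citep{belomestny11,goel17}, and recent sharp results in reinforcement learning use the size of one joint value class \citep{xi26}. With $2^d$ unrelated candidates at each of $T$ times, both complexities can be of order $dT$. In a related constrained problem with finite summaries, \citet{wu27} obtain a sample size proportional to the number of cells summed over stages. \citet{jin24} remove the dependence on $T$ for independent rewards and show that it is linear for threshold rules with correlated rewards. Value and policy assumptions have also been compared in imitation learning \citep{viano26}. None of these results says whether timely classification must pay for all $dT$ parameters.

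We show that it need not, provided that values are modeled. With correct time-specific value models and any deterministic cost schedule, regret $\varepsilon$ is attainable from $d/\varepsilon^2$ patients up to logarithms, as for a single classification. This holds for every sequence length and under arbitrary dependence among the measurements. With correct models of the optimal action alone, long sequences require order $d/\varepsilon^3$ patients. When costs are patient-specific, an extension proposed by \citet{qiu26}, both worst-case sample sizes are multiplied by a cumulative cost bound $\Lambda$. All of these orders have matching lower bounds.

The estimator runs forward in time. It guesses the value model at the middle of a time interval, solves the two halves in order, and keeps the best guess. Recursion on a guessed midpoint comes from \citet{savitch70}, and training later stages on the cases left by earlier ones resembles the forward training of \citet{ross10}. The analysis combines dyadic chaining with a description-length argument of the kind used in adaptive data analysis \citep{dwork15}. Its new point is that the decisions up to any time depend on later data through only logarithmically many guesses, although the whole rule has far more parameters.

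Section~\ref{sec:method} defines the two kinds of model and states the minimax rates. Section~\ref{sec:esti} presents the estimator and the guarantees for sensitivity and cost. Section~\ref{sec:examples} describes the least favorable examples, and Section~\ref{sec:diss} discusses limitations. All proofs are in the Supplement at the end of the paper.

\section{Minimax Regret of Sequential Decision Rules}\label{sec:method}

A record $Z=(X_{1:T},Y)$ consists of $T\ge2$ observations in standard Borel spaces and an outcome $Y\in\{0,1\}$. Let $\cF_t=\sigma(X_{1:t})$ and $p_y=\PP(Y=y)>0$. The training data are $n$ independent complete records, and $\En$ denotes their empirical mean.

\subsection{Sequential rules and the cumulative cost bound}

A rule $\varphi$ is a sequence of scores $f_t(X_{1:t})\in\{-1,0,1\}$ with $f_T\ne0$. It stops at $\tau=\min\{t:f_t\ne0\}$ with decision $D=\one(f_\tau=1)$. A randomized rule draws such a sequence independently of the record.

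The accumulated costs $C_t=C_t(X_{1:t})$ are known functions with $0=C_1\le\dots\le C_T\le1$. Throughout, we assume that known constants $c_t\in[0,1]$ and $\Lambda\in[1,T-1]$ satisfy
\begin{equation}\label{eq:clock}
\E[C_{t+1}-C_t\mid\cF_t]\le c_t\quad(t<T),\qquad \sum_{t<T}c_t\le\Lambda .
\end{equation}
This is always possible with $\Lambda=T-1$. Every deterministic schedule, including $C_t=(t-1)/(T-1)$, allows $\Lambda=1$. If $C_t$ indicates that an adverse event has occurred since the first visit, $c_t$ is a bound on its hazard. Large values of $\Lambda$ arise when different patients face expensive steps at different times.

Write $\sens(\varphi)=\E[D\mid Y=1]$, $\fpr(\varphi)=\E[D\mid Y=0]$ and $\cost(\varphi)=\E C_\tau$. The constrained problem of \citet{qiu26}, taken over all randomized rules, has value
\begin{equation}\label{eq:constrained}
\fpr^*(\beta,\gamma)=\inf\{\fpr(\varphi):\sens(\varphi)\ge\beta,\ \cost(\varphi)\le\gamma\},\qquad \beta,\gamma\in(0,1).
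\end{equation}
After normalization, minimizing its Lagrangian amounts to maximizing
\[
V_\theta(\varphi)=u\,p_1\sens(\varphi)-v\,p_0\fpr(\varphi)-a\cost(\varphi)=\E[DU-aC_\tau].
\]
Here $U=uY-v(1-Y)$, and $\theta=(u,v,a)$ lies in the simplex $\Theta$ of nonnegative weights with sum one. The utility $DU-aC_\tau$ takes values in an interval of length one.

\subsection{Value models and rule models}

Fix $\theta$. Define the risk $\mu_t=\E[Y\mid\cF_t]$ and the processes
\[
\eta_t=(u+v)\mu_t-v,\qquad \zeta_t=\eta_t^+-aC_t,\qquad \nu_t=\E[S_{t+1}\mid\cF_t],\qquad S_t=\max(\zeta_t,\nu_t),
\]
with the convention $\nu_T=-2$, which forces a decision at time $T$. The optimal scores are
\begin{equation}\label{eq:opt}
\tilde f_t=\begin{cases}0,&\nu_t\ge\zeta_t,\\ 1,&\nu_t<\zeta_t,\ \eta_t>0,\\ -1,&\nu_t<\zeta_t,\ \eta_t\le0.\end{cases}
\end{equation}
The regret of a rule is $\Reg(\varphi)=\E S_1-V_\theta(\varphi)$. We record two elementary facts from optimal stopping theory \citep{chow71}.

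\begin{prop}\label{prop:regret}
For every rule,
\begin{equation}\label{eq:regret}
\Reg(\varphi)=\E\Big[\sum_{t<\tau}(S_t-\nu_t)+(S_\tau+aC_\tau-D\eta_\tau)\Big].
\end{equation}
All terms are nonnegative, and they vanish for the rule \eqref{eq:opt}. Moreover, $S_t-\nu_t\le ac_t$ for $t<T$.
\end{prop}

Let $d\ge1$ be an integer. A \emph{value model of size $d$} consists of sets $\cH_1,\dots,\cH_T$, where $\cH_t$ contains at most $2^d$ pairs $h=(\mu^h,\nu^h)$ of measurable functions of $X_{1:t}$, with $\nu^h=-2$ when $t=T$. It is \emph{$\xi$-accurate} if every $\cH_t$ contains a pair with
\[
|\mu^h-\mu_t|\le\xi\quad\text{and}\quad|\nu^h-\nu_t|\le\xi\qquad\text{almost surely},
\]
and \emph{exact} if this holds with $\xi=0$. Infinite classes enter through their covering numbers. For example, a bounded $W$-dimensional family that is uniformly Lipschitz in its parameter gives $d$ of order $W$ times a logarithm.

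A \emph{rule model of size $d$} consists of sets $\cA_t$ of at most $2^d$ scores. It is \emph{exact} if every $\cA_t$ contains a score equal to $\tilde f_t$ almost surely. Substituting the pairs of an exact value model into \eqref{eq:opt} gives an exact rule model of the same size, which we call the \emph{induced} rule model.

In both definitions the sets at different times are unrelated, and so are the identities of their correct members. The value classes need not be closed under the recursion, a property known as Bellman completeness.

\subsection{The minimax rates}

A \emph{design} specifies what is known before sampling: the observation spaces, the cost functions, the constants $c_t$, the weights $\theta$ and the model. For given $(n,d,T,\Lambda)$, define
\[
\mathfrak R^{\rm val}=\sup_{\text{designs}}\ \inf_{\hat\varphi}\ \sup_P\ \E\Reg(\hat\varphi).
\]
The designs have a value model of size $d$, the infimum is over all learning procedures, and the inner supremum is over the laws $P$ for which \eqref{eq:clock} holds and the model is exact. Define $\mathfrak R^{\rm rule}$ in the same way with rule models. The learned rule need not belong to the model, and it is compared with the best rule based on the full history.

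\begin{thm}\label{thm:minimax}
There are absolute constants $0<c<C<\infty$ such that the following hold whenever $1\le\Lambda\le T-1$ and $n\ge\max(2,d\Lambda)$.
\begin{enumerate}
\item For value models,
\[
c\sqrt{d\Lambda/n}\ \le\ \mathfrak R^{\rm val}\ \le\ C(\log n)^{3/2}\sqrt{d\Lambda/n}.
\]
\item For rule models, $c\,r_n\le\mathfrak R^{\rm rule}\le 2r_n$, where
\[
r_n=\min\big\{(dT/n)^{1/2},\ (d\Lambda/n)^{1/3}\big\}.
\]
\item A procedure that uses an exact value model only through the induced rule model has worst-case expected regret at least $c\,r_n$.
\end{enumerate}
When $\Lambda=1$, all the lower bounds hold with the cost $C_t=(t-1)/(T-1)$.
\end{thm}

For deterministic costs, part 1 says that up to $2^{dT}$ combinations of candidates cost only logarithmically more than the $2^d$ candidates of one visit. Sharing parameters across time is thus unnecessary for this rate. By part 2, the same is false for rules, whose rate becomes $(d/n)^{1/3}$ once $T$ exceeds $(n/d)^{1/3}$. Part 3 covers, for instance, maximizing empirical utility over the induced rules on any subset of the visits. The faster rate requires the numerical values, and not only the decisions that they imply.

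\section{Estimating the Optimal Rule via Forward Bisection}\label{sec:esti}

Direct substitution into \eqref{eq:opt} is fragile. By Proposition~\ref{prop:regret}, under linear cost an upward error of $a/(T-1)$ in every $\nu_t$ makes the rule wait until $T$. Our procedure therefore builds in a small preference for stopping. We first treat fixed weights $\theta$ and then impose the constraints.

\subsection{A cost grid and relaxed scores}\label{sec:grid}

Given an accuracy bound $\xi\ge0$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:tuning}
x=(d+1)\log(4n)+\log(4/\delta),\qquad \lambda=\sqrt{\Lambda x/n},\qquad \omega=\xi+\lambda .
\end{equation}
If $\lambda>1$, return any rule. Otherwise let $K=2^L$ be the power of two in $[\Lambda/\lambda,2\Lambda/\lambda)$. With $\kappa(t)=\sum_{s<t}c_s$, define
\[
t_k=\max\{t\le T:\kappa(t)\le(k+1)\Lambda/K\},\qquad k=0,\dots,K-1 .
\]
Grid times may coincide, and $t_{K-1}=T$. For $k<K$, put $B_k=aC_{t_k}$ and $\bar\cH_k=\cH_{t_k}$. Each $h\in\bar\cH_k$ gives the approximations
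\[
\eta^h=(u+v)\mu^h-v,\qquad S^h=\max\{(\eta^h)^+-B_k,\ \nu^h\}.
\]
Its \emph{relaxed score} stops if $S^h+B_k-(\eta^h)^+\le2\omega$, and then decides $D=\one(\eta^h>0)$.

We add an artificial index $K$ at which $Y$ is revealed for a prohibitive price. Put $B_K=aC_T+u$, and let $\bar\cH_K$ have the single element $h_K$, with $\eta^{h_K}=U$ and $S^{h_K}=U^+-B_K$.

A \emph{plan} of length $r$ is a sequence $\pi=(h_0,\dots,h_{r-1})$ with $h_k\in\bar\cH_k$. It applies the relaxed scores in order. For a plan, $\tau$ denotes the grid index of the first stop, with $\tau=r$ if there is none. A plan of length $K$ defines a sequential rule that stops at time $t_\tau$ if $\tau<K$ and otherwise gives a negative decision at time $T$.

\subsection{Recursive selection of the value models}

Call $I=[l,r)\subseteq[0,K)$ a \emph{dyadic interval of height $j$} if $|I|=r-l=2^j$ and $2^j$ divides $l$. For a plan of length at least $r$ and $h\in\bar\cH_r$, define
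\begin{equation}\label{eq:criterion}
\hat p_I=\En\one(\tau\in I),\qquad \Gamma_I^h=\En\big[\one(\tau\in I)(D\eta^h-B_\tau-S^h)\big].
\end{equation}
Thus $\Gamma_I^h$ is the gain from the stops made in $I$, relative to waiting until $r$, as judged by the model $h$ for index $r$. The estimator $\hat\varphi_\theta$ is the rule defined by $\Learn([0,K),\emptyset,h_K)$ in Algorithm~\ref{alg}. It evaluates at most $2^{(d+1)(L+1)}\le(4n)^{d+1}$ candidates.

\begin{algorithm}[ht]
\caption{$\Learn(I,\pi,h)$, for $I=[l,r)$ of height $j$, a plan $\pi$ of length $l$, and $h\in\bar\cH_r$.}\label{alg}
\begin{enumerate}
\item If $j=0$, the candidates are the plans $(\pi,h')$ with $h'\in\bar\cH_l$.
\item If $j>0$, let $m=(l+r)/2$. For each guess $h'\in\bar\cH_m$, compute $\pi'=\Learn([l,m),\pi,h')$ and take $\Learn([m,r),\pi',h)$ as a candidate.
\item Return the candidate with the largest $\Gamma_I^h+12(j+1)\omega\,\hat p_I$, breaking ties in a fixed order.
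\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that \eqref{eq:clock} holds and that the value model has size $d$ and is $\xi$-accurate. With probability at least $1-\delta$,
\[
\Reg(\hat\varphi_\theta)\le\varepsilon_n(\delta):=210\log_2(4n)\left(\xi+\sqrt{\frac{\Lambda\{(d+1)\log(4n)+\log(4/\delta)\}}{n}}\right).
\]
\end{thm}

Three features of the algorithm explain the bound. First, the predicted risk at the end of $I$ replaces the outcome in \eqref{eq:criterion}, so a call on $I$ reads no later data. Later data can influence the decisions before a given time only through at most $L$ guesses. Second, if stopping is nearly optimal, little useful information can arrive during an inexpensive stretch of time. The variance for a stopped patient is therefore bounded in terms of that patient's regret and the cost of the stretch. Third, approximation errors are charged per stop and are paid for by the bonus in step 3. Each patient stops once, so $\xi$ is multiplied by the depth of the recursion and not by the number of visits.

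The last feature gives nonparametric rates without any smoothness in time.

\begin{cor}\label{cor:holder}
Suppose that \eqref{eq:clock} holds with $n\ge\max(2,\Lambda)$. Suppose that each $\mu_t$ and $\nu_t$ is a function of a known summary $\psi_t(X_{1:t})\in[0,1]^q$, and that these functions lie in a known H\"older ball of smoothness $s$. Then, for a suitable finite model,
\[
\E\Reg(\hat\varphi_\theta)\le C'(\log n)^{3/2}(\Lambda/n)^{s/(2s+q)},
\]
where $C'$ depends only on $s$, $q$ and the radius of the ball.
\end{cor}

The exponent is the minimax exponent for a single classification \citep{yang99}. The summaries need not be Markov or have densities.

\subsection{Enforcing the sensitivity and cost constraints}

To solve \eqref{eq:constrained}, we mix the learned rules under tightened empirical constraints. Tightening follows \citet{rigollet11}, and a similar linear program appears in \citet{wu27}. The role of Theorem~\ref{thm:upper} is to supply a small library that competes with all rules.

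Let $n\ge2$ and $\Theta_n=\{\theta\in\Theta:n\theta\in\mathbb Z^3\}$. For each $\theta\in\Theta_n$, compute $\hat\varphi_\theta$ at confidence parameter $\delta/(4n^2)$, using a value model of size $d$ that may depend on $\theta$. The library consists of these rules and the rule $\varphi_+$ that classifies everyone as positive at time 1. Take an independent validation sample of $n$ records, containing $n_1$ cases and $n_0$ controls, and put
\[
\Delta=\sqrt{\frac{\log(24n^2/\delta)}{2\min(n_0,n_1)}} .
\]
Consider the mixtures of library rules with validation sensitivity at least $\beta+\Delta$ and validation cost at most $\gamma-\Delta$. Let $\hat\varphi_{\beta,\gamma}$ be one with the smallest validation false positive rate. If there is none, or if $\min(n_0,n_1)=0$, take $\varphi_+$. A vertex solution of this linear program mixes at most three rules.

\begin{thm}\label{thm:pareto}
With probability at least $1-\delta/2$, whether or not the models are accurate,
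\[
\sens(\hat\varphi_{\beta,\gamma})\ge\beta\quad\text{and}\quad\cost(\hat\varphi_{\beta,\gamma})\le\gamma\qquad\text{for all }\beta,\gamma\in(0,1).
\]
If \eqref{eq:clock} holds and the model for every $\theta\in\Theta_n$ is $\xi$-accurate, then with probability at least $1-\delta$ we also have, for all $\beta,\gamma\in(0,1)$,
\[
\fpr(\hat\varphi_{\beta,\gamma})\le\fpr^*(\beta,\gamma)+\frac{4}{\min(\gamma,1-\beta)}\left\{\frac{\varepsilon_n(\delta/(4n^2))}{\min(p_0,p_1)}+\Delta\right\}.
\]
\end{thm}

At fixed prevalence, the Pareto front is thus learned at the rate of Theorem~\ref{thm:upper}, uniformly over targets bounded away from $\beta=1$ and $\gamma=0$.

\section{Least Favorable Examples}\label{sec:examples}

One screening model gives all the lower bounds. Patients present at staggered times, and the rule must decide whether a test result is worth waiting for. Spreading the sample over many decision times is a familiar device \citep[e.g.,][]{jin24}. The additional requirement here is that the model at every single time remains small.

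\subsection{Data generation}

Take $\theta=(4/9,4/9,1/9)$ and an integer $M\in[1,T-1]$, and let $T_k=1+k\lfloor(T-1)/M\rfloor$ for $0\le k\le M$. Draw independently a fair outcome $Y$, a cohort $J$ uniform on $\{1,\dots,M\}$, and a type $G$. The type is $0$ with probability $1/2$ and each of $\pm1,\dots,\pm d$ with probability $1/(4d)$. The patient presents at time $T_{J-1}$, when $G$ is observed, together with $Y$ if $G=0$. If $G\ne0$, a test result is observed at time $T_J$. All other observations are blank.

If $\Lambda=1$, let $C_t=(t-1)/(T-1)$ and $w=\lfloor(T-1)/M\rfloor/(T-1)$. If $\Lambda>1$, let $w=\min(1,\Lambda/M)$ and $C_t=w\one(t\ge T_J)$, which satisfies \eqref{eq:clock} with $c_t=w\one(t+1\in\{T_1,\dots,T_M\})$. In either case, waiting from presentation to the result costs $w$, and waiting until presentation costs at most $1-w$.

The unknown parameter is $\sigma\in\{-1,1\}^{M\times d}$. For a gap $g\in(0,w/8]$, the test for type $\pm i$ in cohort $k$ has accuracy
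\[
\mathrm{acc}=\tfrac12+\tfrac w4\pm\sigma_{k,i}\,g .
\]
A \emph{noisy test} reports $Y$ with probability $\mathrm{acc}$ and $1-Y$ otherwise. An \emph{erasure test}, used only when $w=1$, reports $Y$ with probability $2\,\mathrm{acc}-1$ and is inconclusive otherwise. These probabilities are the same for both values of $Y$.

\subsection{Results}

Let $k(t)=k$ for $T_{k-1}\le t<T_k$, and $k(t)=M$ for $t\ge T_M$. Only cohort $k(t)$ can be waiting for a result at time $t$.

\begin{prop}\label{prop:hard}
Let $0<g\le\min\{w/8,\ (Md/n)^{1/2}/10\}$.
\begin{enumerate}
\item For either test, every procedure has $\max_\sigma\E\Reg(\hat\varphi)\ge g/36$.
\item For either test, $\tilde f_t$ depends on $\sigma$ only through row $k(t)$.
\item For the erasure test and any weights in $\Theta$, $(\mu_t,\nu_t)$ depends on $\sigma$ only through row $k(t)$.
\end{enumerate}
\end{prop}

The noisy test shows why values are more informative than rules. After the result arrives, the optimal decision is to follow it, whatever its accuracy. A small rule model can therefore contain a fresh estimation problem for each cohort. The risk continues to record the accuracy at all later times, so a small value model excludes such a family.

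The erasure test shows that the factor $\Lambda$ is needed even when the risk is known. It also shows that the dependence on $(n,d,\Lambda)$ in Theorem~\ref{thm:pareto} is optimal up to logarithms.

\begin{cor}\label{cor:constrained}
Let $n\ge d\Lambda$, and use the erasure test with $M=\lfloor\Lambda\rfloor$ and $g=(Md/n)^{1/2}/10$. For the targets $\beta=5/8+g/2$ and $\gamma=1/4$, every procedure satisfies
\[
\max_\sigma\E\max\big\{\beta-\sens(\hat\varphi),\ \cost(\hat\varphi)-\gamma,\ \fpr(\hat\varphi)-\fpr^*(\beta,\gamma)\big\}\ge\frac1{360}\sqrt{\frac{d\Lambda}{2n}} .
\]
\end{cor}

\section{Discussion}\label{sec:diss}

The results bear on three design choices in timely classification. First, they give a statistical reason to model value processes, as \citet{qiu26} do: on long sequences, a correct value model permits a polynomially smaller worst-case sample size than a correct rule model of the same size. Second, this gain does not require parameters to be shared across time. Third, patient-specific costs can change the statistical problem substantially, even though they leave the value recursion unchanged. They can multiply the required sample size by $\Lambda$, which may be as large as $T-1$.

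Several questions remain. Algorithm~\ref{alg} enumerates its candidates and is not practical for large networks. We do not know whether an efficient method attains the same rate, and we make no claim about the gradient iteration of \citet{qiu26}. The bounds for value models differ by a factor $(\log n)^{3/2}$. Approximation error is measured uniformly, and a bound on it is an input to the algorithm. Finally, the training trajectories are complete, whereas data collected under an existing stopping rule are censored.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: Proofs}

\section{Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
The process $S_t+\sum_{s<t}(S_s-\nu_s)$ is a martingale. Also $\eta_t=\E[U\mid\cF_t]$, so $\E[DU]=\E[D\eta_\tau]$. Optional stopping gives \eqref{eq:regret}. The statements about the terms follow from $S_t=\max(\zeta_t,\nu_t)$. By Jensen's inequality and \eqref{eq:clock}, $\nu_t\ge\E[\zeta_{t+1}\mid\cF_t]\ge\zeta_t-ac_t$, which proves the last claim.
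\end{proof}

\begin{lem}\label{lem:conc}
Let $O_1,\dots,O_n$ be independent and $x>0$. Each of the following inequalities fails with probability at most $e^{-x}$.
\begin{enumerate}
\item[(a)] $\sum O_i\le z\sum\Var O_i+x/z$, if $\E O_i=0$, $|O_i|\le2$ and $0<z\le1/2$.
\item[(b)] $\sum O_i\le2\sum\E O_i+x$, if $O_i\in[0,1]$.
\item[(c)] $\sum\E O_i\le2\sum O_i+2x$, if $O_i\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Markov's inequality to $\exp(z\sum O_i)$, $\exp(\sum O_i)$ and $\exp(-\sum O_i)$. Use, respectively, $e^y\le1+y+y^2$ on $[-1,1]$, $e^y\le1+2y$ on $[0,1]$, and $e^{-y}\le1-y/2$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Regret is at most one, so we may assume $\lambda\le1$. Then $\Lambda\le n$, and the choice of $K$ gives
\begin{equation}\label{eq:K}
K\le2n,\qquad \Lambda/K\le\lambda,\qquad Kx/n\le2\lambda .
\end{equation}
Steps 1 and 2 concern the population. Steps 3 and 4 control the noise for the plans that the algorithm can visit. Steps 5 and 6 bound the empirical regret of its output, and Step 7 returns to the population.

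\subsection*{Step 1. Reduction to the grid}

Let $\cG_k=\cF_{t_k}$ for $k<K$ and $\cG_K=\sigma(Z)$, and put $\bar\eta_k=\E[U\mid\cG_k]$. Define
\[
\bar S_K=U^+-B_K,\qquad \bar S_k=\max\{\bar\eta_k^+-B_k,\ \E[\bar S_{k+1}\mid\cG_k]\}.
\]
Since $U^+=uY$, we have $\bar S_K\le-aC_T$. Hence $\bar S_{K-1}=\zeta_T$, and for $k<K$ the variable $\bar S_k$ is the optimal conditional value of stopping at one of the times $t_k,\dots,t_{K-1}$.

For a time $t$, let $\bar t$ be the first grid time at or after $t$. If $k\ge0$ is least with $\kappa(t)\le(k+1)\Lambda/K$, then $t\le t_k$ and $\kappa(t)\ge k\Lambda/K$. Thus $\kappa(\bar t)-\kappa(t)\le\lambda$, and Jensen's inequality gives $\E[\zeta_{\bar t}\mid\cF_t]\ge\zeta_t-\lambda$. Delaying an optimal stopping time to the next grid time therefore loses at most $\lambda$, so
\begin{equation}\label{eq:gridloss}
0\le S_{t_k}-\bar S_k\le\lambda\quad(k<K),\qquad \E S_1-\E\bar S_0\le\lambda .
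\end{equation}
The accurate pair at time $t_k$ has $|\eta^h-\eta_{t_k}|\le\xi$ and $|S^h-S_{t_k}|\le\xi$. Consequently, for every $k\le K$ there is $h_k^*\in\bar\cH_k$ with
\begin{equation}\label{eq:accurate}
|\eta^{h_k^*}-\bar\eta_k|\le\omega,\qquad |S^{h_k^*}-\bar S_k|\le\omega\qquad\text{almost surely}.
\end{equation}

Set $\ell_k=a\{\kappa(t_{k+1})-\kappa(t_k)\}$ for $k<K-1$ and $\ell_{K-1}=u$, and let $\ell_I=\sum_{k\in I}\ell_k$. The process $B$ is nondecreasing with values in $[0,1]$, and
\[
\E[B_r-B_l\mid\cG_l]\le\ell_{[l,r)},\qquad \ell_{[0,K)}\le a\Lambda+u\le\Lambda .
\]
For the rest of this proof all indices are grid indices, and we drop the bars from $\bar\eta$, $\bar S$ and $\bar\cH$.

\subsection*{Step 2. A martingale whose variance is bounded by regret and cost}

By Jensen's inequality, as in Proposition~\ref{prop:regret}, the ratio
\[
\alpha_k=\frac{S_k-\E[S_{k+1}\mid\cG_k]}{\E[B_{k+1}-B_k\mid\cG_k]}\qquad(0/0=0)
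\]
lies in $[0,1]$. It vanishes unless $S_k=\eta_k^+-B_k$. Put $A_0=0$ and $A_{k+1}-A_k=\alpha_k(B_{k+1}-B_k)$. Then $S+A$ is a martingale, and both $A$ and $B-A$ are nondecreasing with values in $[0,1]$. For a decision $y\in\{0,1\}$, define
\[
W_k(y)=S_k+B_k-y\eta_k,\qquad Q_k(y)=S_k+A_k-y\eta_k=W_k(y)-(B_k-A_k).
\]
The variable $W_k(y)\ge0$ is the loss from stopping at $k$ with decision $y$. The supermartingale $\E[U^+\mid\cG_k]-B_k$ dominates $\eta_k^+-B_k$, and hence $S_k$. Therefore $W_k(y)\le\E[U^+-yU\mid\cG_k]\le1$, and $Q(y)$ is a martingale with values in $[-1,1]$.

For $m<r$, let $O=(B_r-A_r)-(B_m-A_m)\in[0,1]$. Then $Q_r(y)-Q_m(y)=W_r(y)-O-W_m(y)$, so $\E[W_r(y)-O\mid\cG_m]=W_m(y)$. Since $(W_r(y)-O)^2\le W_r(y)+O$,
\begin{equation}\label{eq:variance}
\Var\{Q_r(y)-Q_m(y)\mid\cG_m\}\le W_m(y)+2\E[O\mid\cG_m]\le W_m(y)+2\ell_{[m,r)} .
\end{equation}

\subsection*{Step 3. The initial segments that the algorithm can visit}

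For $0<m<K$, let $m^-$ be obtained by changing the lowest nonzero binary digit of $m$ to zero. Then $[m^-,m)$ is the left half of the unique dyadic interval with midpoint $m$. Define indexed families of plans by
\[
\cP_0=\{\emptyset\},\qquad \cP_m=\{\Learn([m^-,m),\pi,h):\pi\in\cP_{m^-},\ h\in\cH_m\}.
\]

\begin{lem}\label{lem:count}
The family $\cP_m$ is indexed by a nonrandom set of at most $2^{dL}$ tuples of guesses. For each tuple, the plan is a function of the training histories up to index $m$. If $\pi$ is a candidate in a call on $[l,r)$ made during the run, then for $l\le m<r$ its first $m$ entries form a member of $\cP_m$.
\end{lem}

\begin{proof}
A member of $\cP_m$ is specified by one guess for each nonzero binary digit of $m$, and there are at most $L$ such digits. A call on an interval with right endpoint $m$, including its subcalls, evaluates only $\cG_m$-measurable functions of the records. This proves the first two claims.

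Next, every call on $[l,r)$ receives a plan in $\cP_l$. This is true at the root. A call on a left half inherits the plan of its parent. A call on a right half $[m,r)$ receives an output of a call on $[m^-,m)$, which lies in $\cP_m$.

The last claim now follows by induction on the height. For height zero only $m=l$ occurs. Otherwise, a candidate is an output of a call on the right half and extends an output of a call on the left half. Apply the induction hypothesis to the half that contains $m$.
\end{proof}

\subsection*{Step 4. A noise bound on every dyadic interval}

For a dyadic $I=[l,r)$ and a plan of length at least $r$, define
\begin{align*}
R_I&=\En\big[\one(\tau\ge l)(A_{\tau\wedge r}-A_l)+\one(\tau\in I)W_\tau(D)\big],\\
\Phi_I&=R_I+\En\big[\one(\tau\in I)\{Q_r(D)-Q_\tau(D)\}\big],\\
\Psi_I&=\En\big[\one(\tau\in I)(B_r-B_\tau)\big].
\end{align*}
These depend only on the first $r$ entries of the plan. The quantity $R_I\ge0$ is the empirical regret incurred in $I$, and $\Phi_I$ is a noisy version of it. Let $\Gamma_I$ be $\Gamma_I^h$ with $(\eta_r,S_r)$ in place of $(\eta^h,S^h)$. Since $W_\tau(D)-Q_\tau(D)=B_\tau-A_\tau$,
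\begin{equation}\label{eq:phi}
\Phi_I=\En[\one(\tau\ge l)(A_r-A_l)]-\Gamma_I .
\end{equation}
The first term is nonnegative and is the same for all candidates in a call on $I$. In particular,
\begin{equation}\label{eq:Wr}
\En[\one(\tau\in I)W_r(D)]=\Psi_I-\Gamma_I\le\Psi_I+\Phi_I .
\end{equation}

If $|I|>1$, let $I'=[l,m)$ and $I''=[m,r)$ be its halves. If $|I|=1$, set $I'=I$ and $m=l$. In both cases put
\[
N_I=\En\big[\one(\tau\in I')\{Q_r(D)-Q_m(D)\}\big].
\]
Both $R_I$ and $\hat p_I$ are additive over the two halves, and
\begin{equation}\label{eq:split}
\Phi_I=R_I+N_I\quad(|I|=1),\qquad \Phi_I=\Phi_{I'}+\Phi_{I''}+N_I\quad(|I|>1).
\end{equation}

Let $z=1/(2L+2)$ and $z_I=\min\{z,\lambda/(2\ell_I)\}$, with $z_I=z$ if $\ell_I=0$. Consider the inequalities
\begin{align}
|N_I|&\le z_I\big\{\En[\one(\tau\in I')W_m(D)]+2\ell_{[m,r)}\hat p_{I'}\big\}+\frac{x}{nz_I},\label{eq:ev1}\\
\En[\one(\tau\in I')(B_r-B_m)]&\le2\ell_{[m,r)}\hat p_{I'}+\frac xn .\label{eq:ev2}
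\end{align}
They involve at most the first $m+1$ entries of the plan. Fix $I$, an index of $\cP_m$ and an element of $\cH_m$, and condition on all training histories up to index $m$. By Lemma~\ref{lem:count}, this fixes those entries, the records that stop in $I'$, and their decisions. The records remain independent, and the increments of $Q$ are conditionally centered. By \eqref{eq:variance} and Lemma~\ref{lem:conc}(a,b), inequalities \eqref{eq:ev1} and \eqref{eq:ev2} both hold except with probability $3e^{-x}$.

There are fewer than $2K\le4n$ dyadic intervals, and at most $2^{d(L+1)}\le(4n)^d$ choices for each. By \eqref{eq:tuning} and Lemma~\ref{lem:count}, the following event has probability at least $1-3\delta/4$: for every $I$, both inequalities hold for every candidate of every call on an interval containing $I$. Through Step 6 we work on this event and consider only such candidates.

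We claim that
\begin{equation}\label{eq:psi}
\Psi_I\le2\ell_I\hat p_I+(2|I|-1)x/n .
\end{equation}
For $|I|=1$ this is \eqref{eq:ev2}. For $|I|>1$, $\Psi_I$ is the sum of $\Psi_{I'}$, $\Psi_{I''}$ and the left side of \eqref{eq:ev2}. The claim follows by induction, because $\ell_{I'}\hat p_{I'}+\ell_{I''}\hat p_{I''}+\ell_{I''}\hat p_{I'}\le\ell_I\hat p_I$.

For $|I|>1$, apply \eqref{eq:Wr} and \eqref{eq:psi} to $I'$. The expression in braces in \eqref{eq:ev1} is then at most $\Phi_{I'}+2\ell_I\hat p_I+|I|x/n$. For $|I|=1$ it is at most $R_I+2\ell_I\hat p_I$. Since $2z_I\ell_I\le\lambda$ and $1/z_I\le1/z+2\ell_I/\lambda$, we obtain
\begin{equation}\label{eq:noise}
|N_I|\le\lambda\hat p_I+e_I+\begin{cases}z_IR_I,&|I|=1,\\ z_I\Phi_{I'},&|I|>1,\end{cases}
\qquad e_I=\frac xn\Big(z|I|+\frac1z+\frac{2\ell_I}{\lambda}\Big).
\end{equation}
Let $\cE_I$ be the sum of $e_J$ over all dyadic $J\subseteq I$. The intervals of each of the $L+1$ heights partition $[0,K)$, so \eqref{eq:K} gives
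\begin{equation}\label{eq:total}
\cE_{[0,K)}\le\frac xn\Big\{\frac K2+4K(L+1)+\frac{2(L+1)\Lambda}{\lambda}\Big\}\le11(L+1)\lambda .
\end{equation}

\subsection*{Step 5. Calls with an accurate terminal model make $\Phi_I$ small}

Write $b_j=12(j+1)\omega$. We prove by induction on $j$ that the output of any call $\Learn(I,\pi,h_r^*)$ of height $j$ made during the run satisfies
\begin{equation}\label{eq:up}
\Phi_I\le(b_j+2\omega)\hat p_I+(1+z)^j\cE_I .
\end{equation}
Let $\pi^*$ be the candidate obtained from the guess $h_m^*$, where $m=l$ if $j=0$. We first show that
\begin{equation}\label{eq:star}
\Phi_I(\pi^*)\le(b_j-2\omega)\hat p_I(\pi^*)+(1+z)^j\cE_I .
\end{equation}

Let $j=0$. By \eqref{eq:accurate}, the relaxed score of $h_l^*$ stops whenever $S_l=\eta_l^+-B_l$. Hence $A_{l+1}=A_l$ for every record that continues. When the score stops, \eqref{eq:accurate} gives $W_l(D)\le4\omega$. Thus $R_I\le4\omega\hat p_I$. By \eqref{eq:split} and \eqref{eq:noise}, $\Phi_I\le7\omega\hat p_I+e_I$, which implies \eqref{eq:star}.

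Let $j>0$. Both subcalls that produce $\pi^*$ have accurate terminal models, so \eqref{eq:up} applies to $I'$ and $I''$. By \eqref{eq:split} and \eqref{eq:noise},
\begin{align*}
\Phi_I&\le(1+z_I)\Phi_{I'}+\Phi_{I''}+\lambda\hat p_I+e_I\\
&\le\{(1+z)(b_{j-1}+2\omega)+\lambda\}\hat p_I+(1+z)^j\cE_I .
\end{align*}
Since $z\le jz\le1/2$ and $\lambda\le\omega$, the coefficient of $\hat p_I$ is at most $12j\omega+6\omega+3\omega+\omega=b_j-2\omega$. This proves \eqref{eq:star}.

Now let $\hat\pi$ be the output. Every candidate satisfies $|\Gamma_I^{h_r^*}-\Gamma_I|\le2\omega\hat p_I$ by \eqref{eq:accurate}. The selection in Algorithm~\ref{alg} and \eqref{eq:phi} therefore give
\[
\Phi_I(\hat\pi)-(b_j+2\omega)\hat p_I(\hat\pi)\le\Phi_I(\pi^*)-(b_j-2\omega)\hat p_I(\pi^*).
\]
Together with \eqref{eq:star}, this proves \eqref{eq:up}. The root call has terminal model $h_K=h_K^*$, and $(1+z)^L\le2$. By \eqref{eq:total}, the final plan satisfies
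\begin{equation}\label{eq:root}
\Phi_{[0,K)}\le14(L+1)\omega+22(L+1)\lambda\le36(L+1)\omega .
\end{equation}

\subsection*{Step 6. Small $\Phi_I$ implies small empirical regret}

For the final plan and every dyadic $I$ of height $j$,
\begin{equation}\label{eq:down}
\Phi_I\ge(1-z)^{j+1}R_I-(j+1)\lambda\hat p_I-\cE_I .
\end{equation}
For $j=0$ this follows from \eqref{eq:split} and \eqref{eq:noise}. For $j>0$ they give
\[
\Phi_I\ge(1-z_I)\Phi_{I'}+\Phi_{I''}-\lambda\hat p_I-e_I .
\]
Insert the induction hypothesis for both halves, and use $1-z\le1-z_I\le1$ and $R_{I'},R_{I''}\ge0$. This proves \eqref{eq:down}. The argument does not require the guesses selected by the algorithm to be accurate.

Since $(1-z)^{L+1}\ge1/2$, inequalities \eqref{eq:total}, \eqref{eq:root} and \eqref{eq:down} yield
\begin{equation}\label{eq:empreg}
R_{[0,K)}\le2(36+1+11)(L+1)\omega=96(L+1)\omega .
\end{equation}

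\subsection*{Step 7. From the sample to the population}

For a fixed plan of length $K$, let $\rho=A_\tau+\one(\tau<K)W_\tau(D)\in[0,2]$, so that $\En\rho=R_{[0,K)}$. Optional stopping for $S+A$ gives
\[
\E\rho=\E S_0-\E\big[\one(\tau<K)(D\eta_\tau-B_\tau)+\one(\tau=K)S_K\big].
\]
On $\{\tau=K\}$, the rule defined by the plan receives $-aC_T\ge S_K$. By \eqref{eq:gridloss}, its regret is therefore at most $\E\rho+\lambda$.

There are at most $2^{dK}$ plans. Apply Lemma~\ref{lem:conc}(c) to $\rho/2$ for each of them, with $x+dK\log2\le2Kx$ in place of $x$. With probability at least $1-e^{-x}\ge1-\delta/4$, every plan satisfies
\[
\E\rho\le2\En\rho+8Kx/n\le2\En\rho+16\lambda .
\]
This is the only place where the size of the whole plan class enters. It appears without a square root because $\rho$ is nonnegative. Combining the last bound with \eqref{eq:empreg}, we have with probability at least $1-\delta$
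\[
\Reg(\hat\varphi_\theta)\le192(L+1)\omega+17\lambda\le210(L+1)\omega .
\]
Finally, $L+1\le\log_2(4n)$ by \eqref{eq:K}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The H\"older ball has a uniform $\xi$-net whose logarithmic size is $O(\xi^{-q/s})$ \citep[Theorem 2.7.1]{vaart96}. Pairs from this net, composed with $\psi_t$, form a $\xi$-accurate value model. Apply Theorem~\ref{thm:upper} with $\xi=(\Lambda/n)^{s/(2s+q)}$ and $\delta=1/n$, and use $\Reg\le1$ on the exceptional event.
\end{proof}

\section{Proof of Theorem~\ref{thm:pareto}}

The library has at most $(n+1)(n+2)/2+1\le2n^2$ rules. Condition on the training sample and apply Hoeffding's inequality to the validation sample, conditioning also on its labels for sensitivity and false positive rate. With probability at least $1-\delta/2$, all three validation estimates are within $\Delta$ of their true values for every library rule. By linearity, the same holds for every mixture. Any feasible point of the linear program then meets both targets. So does $\varphi_+$, which has sensitivity one and cost zero. This proves the first claim.

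Write $\varepsilon=\varepsilon_n(\delta/(4n^2))$. By Theorem~\ref{thm:upper}, with probability at least $1-\delta/2$ every $\hat\varphi_\theta$ has regret at most $\varepsilon$ at its own weights. Work on both events. Every point of $\Theta$ is within $\ell_1$-distance $3/n$ of $\Theta_n$. Moreover, $|V_\theta-V_{\theta'}|\le\|\theta-\theta'\|_1$ and $6/n\le\varepsilon$. Hence, for any randomized rule $\varphi$,
\[
\min_{\theta\in\Theta}\ \max_{\varphi'}\ \{V_\theta(\varphi')-V_\theta(\varphi)\}\ge-2\varepsilon,
\]
where $\varphi'$ ranges over the library mixtures. The expression is bilinear on a product of simplices. By the minimax theorem, one mixture $\varphi'$ satisfies the bound for all $\theta$. Evaluating at the vertices of $\Theta$, with $e=2\varepsilon/\min(p_0,p_1)$, gives
\[
\sens(\varphi')\ge\sens(\varphi)-e,\qquad\fpr(\varphi')\le\fpr(\varphi)+e,\qquad\cost(\varphi')\le\cost(\varphi)+e .
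\]

Let $\varphi$ be feasible for \eqref{eq:constrained}, and put $s=(e+2\Delta)/\min(\gamma,1-\beta)$. The asserted excess is $2s$, so we may assume $s\le1$. The mixture $(1-s)\varphi'+s\varphi_+$ has sensitivity at least $\beta-e+s(1-\beta)\ge\beta+2\Delta$ and cost at most $\gamma+e-s\gamma\le\gamma-2\Delta$. It is therefore feasible for the linear program, and
\[
\fpr(\hat\varphi_{\beta,\gamma})\le\fpr(\varphi)+e+s+2\Delta\le\fpr(\varphi)+2s .
\]
Take the infimum over $\varphi$. \qed

\section{The lower bounds and the proof of Theorem~\ref{thm:minimax}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
For a given test, all the laws $P_\sigma$ have the same finite set of possible histories. Off this set, we assign all functions fixed values.

We first describe the values for $u=v=4a=4/9$. Until the outcome or a test result is seen, $\eta_t=0$. For either test, the expectation of $\eta^+$ after the result is $u(\mathrm{acc}-1/2)$. Relative to stopping at presentation, the net gain from waiting for the result for type $\pm i$ in cohort $k$ is thus
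\begin{equation}\label{eq:gain}
u(w/4\pm\sigma_{k,i}g)-aw=\pm\sigma_{k,i}\,ug .
\end{equation}
Before presentation, waiting until presentation and then stopping gains $u/4=a$ in expectation from the patients of type $0$, at a weighted cost of at most $a(1-w)$. Hence
\begin{equation}\label{eq:before}
\nu_t-\zeta_t\ge aw\ge ug\qquad\text{before presentation}.
\end{equation}
After the last informative observation, $\nu_t=\eta_t^+-aC_{t+1}$ for $t<T$, and the sign of $\eta_t$ is determined by the history alone.

\emph{Part 2.} By these facts, $\tilde f_t$ does not depend on $\sigma$ before presentation or after the last informative observation. A patient between the two belongs to cohort $k(t)$, and the conditional law of that patient's record involves only row $k(t)$.

\emph{Part 3.} For the erasure test, $\mu_t\in\{0,1/2,1\}$ is a function of the history that does not depend on $\sigma$. For any weights, the same holds for $\nu_t$ after the last informative observation. While a patient waits for a result, $\nu_t$ involves only row $k(t)$. Changing the sign of $\sigma_{k,i}$ merely exchanges the names of two equally likely types in cohort $k$, so it does not change $\nu_t$ before presentation.

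\emph{Part 1.} Any randomization of the learned rule can be absorbed into the procedure, so consider a deterministic rule. Patients of cohort $k$ and type $+i$ have a single possible history before time $T_k$. Let $\chi_{k,i}=1$ if the rule continues along this history until $T_k$, and $\chi_{k,i}=-1$ otherwise.

If $\sigma_{k,i}=1$ and $\chi_{k,i}=-1$, these patients have $S_\tau-\zeta_\tau\ge ug$, by \eqref{eq:gain} or \eqref{eq:before}. If $\sigma_{k,i}=-1$ and $\chi_{k,i}=1$, then, because nothing is observed strictly between $T_{k-1}$ and $T_k$,
\[
\sum_{t=T_{k-1}}^{T_k-1}(S_t-\nu_t)=S_{T_{k-1}}-\nu_{T_k-1}\ge\zeta_{T_{k-1}}-\E[\zeta_{T_k}\mid\cF_{T_{k-1}}]=ug .
\]
Each of these disjoint groups of patients has probability $1/(4Md)$. All terms in \eqref{eq:regret} are nonnegative, so
\begin{equation}\label{eq:hamming}
\Reg(\varphi)\ge\frac{ug}{4Md}\sum_{k,i}\one(\chi_{k,i}\ne\sigma_{k,i}).
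\end{equation}

We finish with Assouad's argument \citep[Section 2.7.2]{tsybakov09}. Changing one sign affects only the test result, on an event of probability $1/(2Md)$. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. For the noisy test, $|p-p'|=2g$ and $p'\in[1/2,7/8]$. For the erasure test, $|p-p'|=4g$ and $p'\in[1/4,3/4]$. In both cases the divergence is at most $86g^2$.

The divergence between the two sample laws is therefore at most $43ng^2/(Md)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\sigma$, each $\chi_{k,i}$ is thus wrong with probability at least $1/4$. By \eqref{eq:hamming}, the Bayes regret is at least $ug/16=g/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Part 1.} The upper bound follows from Theorem~\ref{thm:upper} with $\xi=0$ and $\delta=1/n$. For the lower bound, take $M=\lfloor\Lambda\rfloor$, so that $w=1$. Use the erasure test with $g=(Md/n)^{1/2}/10\le1/8$. By Proposition~\ref{prop:hard}, the pairs $(\mu_t,\nu_t)$ obtained as $\sigma$ varies form one value model of size $d$ that is exact for every $P_\sigma$. The same proposition gives $\mathfrak R^{\rm val}\ge\{d\Lambda/(2n)\}^{1/2}/360$.

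\emph{Part 2, lower bound.} Use the noisy test with $M=\min\{T-1,\lceil(n\Lambda^2/d)^{1/3}\rceil\}$. Since $n\ge d\Lambda$, we have $\Lambda\le M\le2(n\Lambda^2/d)^{1/3}$. Therefore
\[
w\ge\frac{\Lambda}{2M}\ge\frac14\Big(\frac{d\Lambda}{n}\Big)^{1/3},\qquad \Big(\frac{Md}{n}\Big)^{1/2}\ge\frac{r_n}{\sqrt2}.
\]
Thus $g=r_n/32$ is allowed in Proposition~\ref{prop:hard}. The scores $\tilde f_t$ obtained as $\sigma$ varies form one rule model $(\cA_t)$ of size $d$ that is exact for every $P_\sigma$. Hence $\mathfrak R^{\rm rule}\ge r_n/1152$.

\emph{Part 2, upper bound.} Maximizing empirical utility over $N$ fixed rules loses at most $\{\log N/(2n)\}^{1/2}$ in expectation relative to the best of them, by Hoeffding's lemma and the usual maximal inequality. Applied to $\cA_1\times\dots\times\cA_T$, this gives expected regret at most $(dT/n)^{1/2}$.

For the other term, let $\varepsilon=(d\Lambda/n)^{1/3}\le1$. Retain time $T$, and retain each $t<T$ independently with probability $q_t=\min(1,c_t/\varepsilon)$. Maximize empirical utility over the rules that use a score from $\cA_t$ at retained times and continue at all other times. One of these rules uses $\tilde f_t$ at every retained time. For that rule, retention of $t$ is independent of the event $\{\tau\ge t,\tilde f_t\ne0\}$. By Proposition~\ref{prop:regret}, its regret averaged over the retained set is at most
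\[
\sum_{t<T}c_t(1-q_t)\PP(\tau\ge t,\tilde f_t\ne0)\le\varepsilon\sum_{t<T}q_t\PP(\tau\ge t,\tilde f_t\ne0)=\varepsilon\,\PP(\tau<T)\le\varepsilon .
\]
The expected number of retained times is at most $1+\Lambda/\varepsilon\le2\Lambda/\varepsilon$. By Jensen's inequality, empirical maximization adds at most $\{d\Lambda/(n\varepsilon)\}^{1/2}=\varepsilon$. Hence $\mathfrak R^{\rm rule}\le2r_n$.

\emph{Part 3.} Use the family from the lower bound of part 2. For each $\sigma$, let $\cH_t^\sigma$ consist of the pairs $(\mu_t,\nu_t)$ of the laws $P_{\sigma'}$ for which $\sigma'$ agrees with $\sigma$ outside row $k(t)$. This is a value model of size $d$ that is exact for $P_\sigma$. By part 2 of Proposition~\ref{prop:hard}, it induces the same rule model $(\cA_t)$ for every $\sigma$. A procedure that sees only the induced model is therefore a single procedure for the whole family, and part 1 of that proposition applies.

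When $\Lambda=1$, all of these constructions use the linear cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constrained}]
Here $w=1$, and waiting until presentation is free. By \eqref{eq:gain}, the rule \eqref{eq:opt} pays for the result exactly for the types with accuracy $3/4+g$, which have total probability $1/4$. It decides positive exactly when it has seen that $Y=1$. For every $\sigma$ it thus has cost $\gamma$, sensitivity $1/2+(1/2+2g)/4=\beta$ and false positive rate zero. In particular, $\fpr^*(\beta,\gamma)=0$. Every rule then satisfies
\[
\Reg(\varphi)=\tfrac29\{\beta-\sens(\varphi)\}+\tfrac29\fpr(\varphi)+\tfrac19\{\cost(\varphi)-\gamma\}.
\]
The largest of the three shortfalls is nonnegative, and the coefficients sum to less than one, so it is at least $\Reg(\varphi)$. Apply part 1 of Proposition~\ref{prop:hard} and $M\ge\Lambda/2$.
\end{proof}

\end{document}
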